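# Unbounded Step Sizes for Index 2 Discretizations of Analytic Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constrained minimization problem can be solved by following an index 2 differential algebraic equation (DAE) to its limit. At a degenerate limit, accuracy $\varepsilon$ may be reached only at time $\varepsilon^{-k}$, with $k$ arbitrarily large. We study how fast implicit methods can cover this time. We assume real analytic data, regular constraints, and feasible initial values in a relatively compact, positively invariant open set. Neither hyperbolicity nor convexity is required.

Let the step sizes grow like $h\,t^{1-1/p}$, by means of a time transformation. Then the $p$-step BDF-method ($2\le p\le6$) and the $p$-stage Radau IIA method ($p\ge2$) have error $O(h^p)$ on the whole half-line, for an open dense set of initial values. For the BDF-methods no larger growth exponent works for all problems.

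If the number of Radau stages is allowed to grow, then for almost every initial value and every $\delta>0$ the trajectory and its limit can be computed with $O(\varepsilon^{-\delta})$ real operations and evaluations of the data. The constants depend on the initial value. The positive results use the recent non-oscillation theorem for gradient trajectories.

## 1 Introduction

To minimize a function $f$ subject to $g(u)=0$ one can integrate the index 2 DAE

$$\dot u=-\nabla f(u)+Dg(u)^T\lambda,\qquad 0=g(u)\tag{1.1}$$

until it comes to rest. This is the system of Schropp [19] for feasible initial values. Inequality constraints enter through squared slack variables. It is proved in [19] that half-explicit Runge-Kutta and BDF-like methods with a small constant step size converge to a steady state if all equilibria are hyperbolic. The case made there for BDF-codes, however, is that they take very large variable steps. That regime is outside the theorem.

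Large steps matter most when hyperbolicity fails. For $f(u)=u^{k+2}$ the solution decays like $t^{-1/k}$. An integrator with bounded steps then needs at least $c\,\varepsilon^{-k}$ steps to follow it into an $\varepsilon$-neighbourhood of its limit. We ask how fast the steps may grow without losing the trajectory, and how much work it takes to find its limit.

Error bounds for all times near hyperbolic equilibria are due to Beyn [2]; see also Stuart and Humphries [20]. Kelley and Keyes [9] justify unbounded steps at a nondegenerate stable steady state. Nochetto, Savaré and Verdi [15] treat the implicit Euler method with arbitrary steps for convex problems. For degenerate nonconvex problems, the Łojasiewicz inequality gives convergence of discrete schemes to some equilibrium [1], [3], [8]. Elkabetz and Cohen [6] bound the distance between gradient descent and the flow in terms of the negative curvature met along the trajectory. The general complexity bound of Pouly and Graça [16] for polynomial equations grows polynomially with the length of the time interval. We know of no earlier full order result for unbounded steps on general degenerate nonconvex problems.

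In the present paper we show that formulae of order $p$ generically tolerate steps of size $t^{1-1/p}$, and that this exponent is sharp for the BDF-methods. We then let the order grow, as $hp$-methods do for linear parabolic problems [18]. For almost every initial value the work then grows more slowly than any prescribed power of $1/\varepsilon$, however degenerate the problem is.

The exponent has a simple origin. Perturbations smaller than $1/t$ at time $t$ are governed by the variational equation, even when the Hessian degenerates. A formula of order $p$ with step $\tau$ produces relative errors $(\tau/t)^p$. The two sizes agree for $\tau=t^{1-1/p}$.

## 2 The main results

For equation (1.1) we assume

**(A1)** $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^l$ are real analytic on an open set $\Omega\subset\mathbb R^N$, where $0\le l<N$. The matrix $Dg$ has rank $l$ on $M=g^{-1}(0)$.

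**(A2)** $D\subset M$ is relatively open and positively invariant, and its closure in $M$ is compact.

Near $M$ put $Dg^+=Dg^T(Dg\,Dg^T)^{-1}$, $P=I-Dg^+Dg$ and $X=-P\nabla f$. Then (1.1) is the gradient system $\dot u=X(u)$ on $M$. We denote its flow by $\phi_t$. By the Łojasiewicz inequality [12] and compactness, there is $\alpha\in(0,1)$ such that every trajectory in $D$ has a limit and

$$|\phi_t(y)-\phi_\infty(y)|=O(t^{-\alpha}).\tag{2.1}$$

We generate growing steps by the time transformation

$$t=s^q-1,\qquad w(s)=dt/ds=qs^{q-1},\qquad s\ge1,\quad q\ge1,$$

and use a constant step $h$ in $s$. With $s_n=1+nh$, the step size in $t$ is

$$\tau_n=hw(s_n)=qh(1+t_n)^{1-1/q}.$$

Step $n$ computes a block $U_n$ of values $U_\nu$ at nodes $s_\nu$, which correspond to times $t_\nu$. The scheme reads

$$(\partial U)_\nu=w(s_\nu)\big(-\nabla f(U_\nu)+Dg(U_\nu)^T\Lambda_\nu\big),\qquad g(U_\nu)=0,\tag{2.2}$$

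where $(\partial U)_n=h^{-1}\sum_{j\ge0}\Delta_jU_{n-j}$. With $\Delta(\zeta)=\sum\Delta_j\zeta^j$, we consider two families.

* The $p$-step **BDF-method**, $2\le p\le6$, has the single node $s_n$ and $\Delta(\zeta)=\sum_{j=1}^p(1-\zeta)^j/j$. Its starting values are assumed to have errors $O(h^{p+1})$.
* The $p$-stage **Radau IIA method**, $p\ge2$, with tableau $(A,b,c)$ has the nodes $s_{n-1}+c_ih$ and $\Delta(\zeta)=A^{-1}(I-\zeta\mathbb 1e_p^T)$, as in [14]. It starts from $u_0$.

The *predictor* for $U_n$ is the polynomial extrapolation of the last $p$ values. In the first Radau step it is the constant $u_0$. Newton's method always refers to the form (4.2) of the equations (2.2).

**Theorem 2.1** *Assume (A1), (A2), fix one of these methods, and let $1\le q<p/(1-\alpha)$. In particular, $q=p$ is always admissible. Then there is an open dense set $\mathcal U\subset D$ with the following property. For $u_0\in\mathcal U$ there are $C,c,h_0>0$ such that for $0<h<h_0$ the scheme (2.2) has a solution for all $n$, and*

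$$\sup_\nu|U_\nu-\phi_{t_\nu}(u_0)|\le Ch^p.\tag{2.3}$$

*The values $U_\nu$ converge to a steady state within $Ch^p$ of $\phi_\infty(u_0)$. The block $U_n$ is the only solution of step $n$ within distance $c/(1+\tau_n)$ of the predictor, and Newton's method started at the predictor converges to it quadratically.*

**Theorem 2.2** *Consider the $p$-step BDF-method, $2\le p\le6$, and let $q>p$. There are an unconstrained problem in the plane satisfying (A1), (A2) and a number $c>0$ with the following property. For every $u_0\in D$ and all sufficiently small $h$, the scheme (2.2) has no solution satisfying $|U_n-\phi_{t_n}(u_0)|\le c$ for all $n$.*

In the next theorem, *work* counts real arithmetic operations and evaluations of $g$ and of the first two derivatives of $f$ and $g$. The coefficients of the method are regarded as given.

**Theorem 2.3** *Assume (A1), (A2). For almost every $u_0\in D$ and every integer $q\ge2$ there are $C,m_0$ such that the following holds for integers $m\ge m_0$. Take $m^2$ Radau IIA steps with $p=m^3$ and $h=1/m$. Solve the first step as described in Section 5, and use one Newton iteration from the predictor in each later step. Then*

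$$|U_\nu-\phi_{t_\nu}(u_0)|\le(C/m)^p$$

*at all nodes. The piecewise polynomial interpolant in $s$, continued by its last value, is within $Cm^{-q\alpha}$ of $\phi_t(u_0)$ for all $0\le t\le\infty$. The work is at most $Cm^{C_*}$, where $C_*$ is an absolute constant.*

*Consequently, for almost every $u_0$ and every $\delta>0$, the whole trajectory and its limit can be computed to accuracy $\varepsilon$ with work $O(\varepsilon^{-\delta})$.*

Let us compare the costs. Bounded steps may require $\varepsilon^{-1/\alpha}$ steps. In Theorem 2.1 we can take $h=\varepsilon^{1/p}$ and stop at $t=\varepsilon^{-1/\alpha}$. This takes $O(\varepsilon^{-1/p-1/(q\alpha)})$ steps, and the exponent tends to $1/(p\alpha)$ as $q\to p/(1-\alpha)$. Thus order $p$ essentially takes the $p$th root of the cost. Theorem 2.3 makes the exponent arbitrarily small.

**Remark:** Some initial values are severely ill-conditioned, even when the limit is a global minimizer. For $f=(y^2-x^4)^2$ the function $\log y-1/(4x^2)$ is a first integral in $0<y<x^2$. The trajectory from $(1,0)$ tends to the origin. The one from $(1,\eta)$ ends on $y=x^2$ at $x\sim(4\log(1/\eta))^{-1/2}$ as $\eta\downarrow0$. So $\phi_\infty$ is not Hölder continuous at $(1,0)$.

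Our constants are not effective. We do not prove that $\mathcal U$ has full measure, and we claim sharpness only for the BDF-methods.

## 3 Some properties of analytic gradient trajectories

Theorems 2.1 and 2.3 rely on the following result from the preprint of Ding [4, Corollary 1.3]. Do, Jentzen and Kuckuck [5] prove a version for all o-minimal structures.

**Non-oscillation theorem.** *A convergent gradient trajectory of a real analytic function on a real analytic Riemannian manifold eventually stays inside, or eventually stays outside, any given subanalytic set.*

Fix $y\in D$ and write $u(t)=\phi_t(y)$. The curve $(u(t),1/(1+t))$ is a negative gradient trajectory of $f(u)+\sigma^3/3$ on $M\times\mathbb R$. Let $\mathcal H$ be the set of germs at $t=\infty$ of globally subanalytic functions evaluated along this curve.

Every element of $\mathcal H$ has an eventually constant sign. By $C^1$ cell decomposition, its derivative lies in $\mathcal H$ again. Hence $\mathcal H$ is a Hardy field containing $t$. Its elements are eventually monotone and have limits in $[-\infty,\infty]$. We write $\ell_0=t$ and $\ell_{j+1}=\log\ell_j$.

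**Lemma 3.1** *Let $b\in\mathcal H$ and $j\ge1$.*

*(a) If $b$ is bounded, then $b'$ is integrable and $t^jb^{(j)}\to0$. If $b=O(t^{-a})$ with $a\ge0$, then $b^{(j)}=O(t^{-a-j})$.*

*(b) If $1/t\le b\le C$, then $b^{(j)}=O(bt^{-j})$.*

*(c) If $b>0$ is not integrable, then $\int^tb\ge\ell_i(t)$ eventually, for some $i$.*

Proof: (a) The function $|b'|$ is eventually monotone and integrable, hence nonincreasing. So $t|b'(t)|\le2|b(t/2)-b(t)|$. Now iterate.

(b) The limit of $tb'/b$ exists. By l'Hospital's rule it equals $\lim\log b/\log t\in[-1,0]$. Apply (a) to $b'/b$.

(c) This is a finite rank argument in the style of Rosenlicht [17]. Suppose that $b_0,\dots,b_j\in\mathcal H$ satisfy $b_i\sim\ell_i$, starting with $b_0=t$. Put $\ell=\ell_{j+1}$, $\Pi=b_0\cdots b_j\sim1/\ell'$ and $a=b\Pi$.

If $a\not\to0$, then $\int^tb\ge c\ell$ and we are done. Otherwise $\beta=-a/(a'\Pi)$ is a positive element of $\mathcal H$. Since $\beta'\Pi$ has a limit, l'Hospital's rule gives $\beta/\ell\to\theta\in[0,\infty]$, and then $\log(1/a)/\log\ell\to1/\theta$.

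The case $\theta<1$ would make $b\sim a\ell'$ integrable. If $\theta>1$, then $a\ge1/\ell$ and $\int^tb\ge\frac12\log\ell$, so we are done. If $\theta=1$, we continue with $b_{j+1}=\beta$.

This process must stop. Indeed, the preparation theorem [11] makes finitely many globally subanalytic functions piecewise comparable to $|x_n-\vartheta(x')|^{r_i}A_i(x')$, with a common $\vartheta$ and rational $r_i$. Eliminating one variable after another shows that any $N+2$ positive elements of $\mathcal H$ satisfy a nontrivial relation $\prod b_i^{r_i}\asymp1$. The functions $\ell_0,\dots,\ell_{N+1}$ satisfy none. ∎

In particular, (2.1) gives

$$u^{(j)}(t)=O(t^{-j-\alpha}),\qquad j\ge1.\tag{3.1}$$

Let $H=\nabla^2f-\sum\lambda_i\nabla^2g_i$ with $\lambda=(Dg^+)^T\nabla f$, so that $P\,DX=-PH$. Let $\kappa_1\le\dots\le\kappa_{N-l}$ be the eigenvalues of $PH$ on the tangent space at $u(t)$, and put $K=\operatorname{diag}(\kappa_i)$. By subanalytic choice there is a matrix $E(t)$ of corresponding orthonormal eigenvectors such that $E$ and $K$ have entries in $\mathcal H$. Thus $|E'|$ is integrable and $o(1/t)$.

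For a tangent vector $e$ at $y$, the function $a=E^TD\phi_t(y)e$ satisfies

$$|a'+Ka|\le C(|E'|+t^{-2})|a|.\tag{3.2}$$

So does $a=E^T(\phi_t(z)-\phi_t(y))$ for large $t$, as long as $|\phi_t(z)-\phi_t(y)|\le t^{-2}$. Here we use that the normal component of a chord of $M$ is quadratically small.

Choose an integer $T_0$ such that the coefficient of $|a|$ in (3.2) has integral at most $1/8$ over $[T_0,\infty)$. Put $W(t)=\exp(-\int_{T_0}^t\kappa_1)$. As in Levinson's theory [10], we consider $a/W$. The matrix $K-\kappa_1I$ is nonnegative and has first entry zero, so

$$|a(t)|\le2W(t)|a(T_0)|,\qquad|a_1(t)/W(t)-a_1(T_0)|\le|a(T_0)|/4.\tag{3.3}$$

In the next two proofs, initial values are expressed in one of countably many charts of $D$.

**Lemma 3.2** *There is an open dense set $\mathcal U_0\subset D$ on which $D\phi_t$ is locally bounded, uniformly in $t\ge0$. For $y\in\mathcal U_0$ we have $\lim t\kappa_1\ge0$.*

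Proof: If the negative part of $\kappa_1$ is integrable, then (3.3) puts $y$ into one of the closed sets

$$\{y:\ |D\phi_t(y)|\le m\text{ for all }t\ge0\},\qquad m\in\mathbb N.$$

Otherwise choose a rational vector $e$ with $a_1(T_0)>|a(T_0)|/2$. Then (3.3) gives $a_1\ge W|a(T_0)|/4\ge|a|/8$. Choose a rational vector $v$ close to the limit of the first column of $E$. By Lemma 3.1(c), $y$ lies in one of the countably many closed sets

$$\{y:\ \langle D\phi_t(y)e,v\rangle\ge\ell_j(t)\text{ for all }t\ge m\}.$$

Such a set contains no segment of direction $e$, because integration along the segment would contradict the boundedness of $D$.

By Baire's theorem, the interiors of the sets of the first kind have a dense union $\mathcal U_0$. On $\mathcal U_0$ the second alternative is impossible, which gives the last assertion. ∎

**Lemma 3.3** *For almost every $y\in D$ and every $\delta\in(0,1)$ we have $\kappa_1(t)\ge-t^{\delta-1}$ eventually.*

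Proof: It suffices to treat a fixed rational $\delta$. Fix an integer $J>2/\delta$. If the assertion fails at $y$, then $\kappa_1<-t^{\delta-1}$ eventually, so $W(t)\ge c\exp(t^\delta)$.

Choose a rational vector $e$ as in the preceding proof. For $z=y+\sigma e$ with $\sigma$ small, the vector $a=E^T(\phi_{T_0}(z)-\phi_{T_0}(y))$ satisfies $|a_1|\ge|a|/2\ge c|\sigma|$. By (3.1) and (3.3), there is an integer $m$ such that:

1. $|u^{(J)}(t)|\le mt^{-J}$ for $t\ge T_0$.
2. If $|\sigma|<1/m$, $T\ge T_0$ and $|\phi_t(y+\sigma e)-\phi_t(y)|<t^{-2}$ on $[T_0,T]$, then $|\sigma|\le m\exp(-T^\delta)$.

The set $F$ of all $y$ with these two properties is closed in the chart. There are countably many choices of $(T_0,e,m)$, so it suffices to show that $F$ is a null set.

Cover $[T_0,T]$ by $O(T^{2/J})$ consecutive intervals $[t,t+ct^{1-2/J}]$, with $c$ small. On each of them, property 1 shows that a trajectory from $F$ is within $t^{-2}/100$ of its interpolant at $J$ equidistant points. Record the values at all these points, rounded to multiples of $c'T^{-2}$. There are at most $\exp(CT^{2/J}\log T)$ possible records. For $c'$ small, two trajectories with the same record differ by less than $t^{-2}$ throughout $[T_0,T]$.

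Now take a segment of direction $e$ and parameter length less than $1/m$. By property 2, its intersection with $F$ is covered by $\exp(CT^{2/J}\log T)$ sets of diameter $O(\exp(-T^\delta))$. Letting $T\to\infty$ shows that this intersection has length zero. Fubini's theorem finishes the proof. ∎

**Lemma 3.4** *Let $0<\delta<1$, and let $\kappa_1\ge-t^{\delta-1}$ eventually. Then $u$ extends holomorphically, with a uniform bound, to the discs $|z-t|\le c(1+t)^{1-\delta}$, $t\ge0$.*

Proof: For bounded $t$ this is the local existence theorem. Near the limit, use the projection onto its tangent space as a chart, in which $\dot x=Y(x)$. Let $V$ be the matrix $E$ in this chart. It converges to an invertible matrix. The variational equation gives

$$DY(x)V=-VK+Z,$$

where $Z=V'+VE'^TE$ has entries in $\mathcal H$ and is $O(1/t)$.

Fix an integer $J\ge3/\delta$. For large $t_0$ put $L=t_0^{1-\delta}$, and let a hat denote the Taylor polynomial of degree $J$ at $t_0$. By Lemma 3.1(a), on the complex disc $|z-t_0|\le t_0$ the polynomials $\hat x,\hat V,\hat K$ are within $o(1)$ of the limits of $x,V,K$. On the same disc, $\hat x',\hat V',\hat Z$ are $O(1/t_0)$. The functions

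$$\hat x'-Y(\hat x),\qquad DY(\hat x)\hat V+\hat V\hat K-\hat Z$$

are therefore bounded and holomorphic there. They vanish to order at least $J$ at $t_0$. By the Schwarz lemma they are $O(t_0^{-3})$ for $|z-t_0|\le L$.

For each $i$, either $\kappa_i=O(t^{\delta-1})$ or $\kappa_i\ge t^{\delta-1}$ eventually. By Lemma 3.1, on the smaller disc we have $\hat\kappa_i=O(1/L)$ in the first case and $\hat\kappa_i=\kappa_i(t_0)(1+o(1))$ in the second. In both cases

$$\operatorname{Re}(e^{\mathrm i\vartheta}\hat\kappa_i)\ge-C/L\qquad\text{for }|\vartheta|\le\pi/4.$$

Continue the solution along the ray $z=t_0+\rho e^{\mathrm i\vartheta}$, and write $x=\hat x+\hat Va$. Then $a=0$ at $\rho=0$, and

$$d|a|/d\rho\le C\big(|a|/L+|a|^2+t_0^{-3}\big).$$

Hence $|a|\le Ct_0^{-2}$ for $\rho\le L$. So the solution is holomorphic and bounded on the sector formed by these rays. The sector contains the disc of radius $L/4$ about $t_0+L/2$, and every large $t$ is such a centre. ∎

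## 4 Existence of the discrete dynamics

From now on we write $u_y(s)=\phi_{s^q-1}(y)$. We need four properties of the methods.

**(B1)** $(\partial v)_\nu$ is the derivative at $s_\nu$ of the polynomial interpolating $v$ at $p+1$ neighbouring nodes. Its error is $O(h^p\max|v^{(p+1)}|)$. For Radau IIA the error is at most $h^p\max|v^{(p+1)}|/(p+1)!$.

**(B2)** There are weights $d_i>0$ with $\sum d_iv_i(\Delta_0v)_i\ge\frac12\sum d_iv_i^2$.

For BDF this holds because $\Delta_0\ge1$. For Radau IIA take $d_i=b_i/c_i$ (see [7, IV.14]). Indeed, for a polynomial $v$ of degree at most $p$ with $v(0)=0$, the quadrature rule is exact for both integrals in

$$\int_0^1\frac{vv'}x\,dx=\frac{v(1)^2}2+\frac12\int_0^1\frac{v^2}{x^2}\,dx.$$

**(B3)** For Radau IIA, the numbers $d_i$, $1/d_i$ and $|\Delta_j|$ are polynomially bounded in $p$.

To see this, note that the Lagrange polynomials of $c_1,\dots,c_p$ have squared $L^2$-norms $b_i\le1$. The inequality $\max v^2\le p^2\int_0^1v^2$ for degree less than $p$ bounds them by $p$ and gives $b_i\ge p^{-2}$. The node polynomial is a difference of two Legendre polynomials and attains its maximum modulus at $0$. Markov's inequality then gives $c_1\ge1/(2p^2)$, and also the bound for $\Delta_j$.

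**(B4)** We have $\Delta(\zeta)^{-1}=\mathbb 1b^T/(1-\zeta)+\sum R_n\zeta^n$, where $b^T\mathbb 1=1$ and $R_n$ decays exponentially ($b=1$ for BDF). The coefficients of $(\Delta(\zeta)+z)^{-1}=\sum G_n(z)\zeta^n$ satisfy

$$|G_n(z)|\le C(1+z)^{-1}e^{-cn\min(z,1)},\qquad z\ge0.\tag{4.1}$$

Indeed, $\Delta(\zeta)+z$ is invertible for $|\zeta|\le1$ and $z\ge0$, except at $(\zeta,z)=(1,0)$, where the determinant has a simple zero in $\zeta$. For BDF this follows from strict stability and $A(\alpha)$-stability [7, V.2]. For Radau IIA the determinant is $\det(A^{-1}+z)(1-\zeta R(-z))$, where $R$ is the stability function. For small $z$, the only pole in a fixed disc of radius greater than one is simple and lies at $1+z+O(z^2)$. For $z$ bounded away from zero, some such disc contains no pole. Cauchy's formula gives (4.1).

We first consider a single step. Put $\tau_\nu=hw(s_\nu)$. For given back values, step $n$ is equivalent to $\Psi(V)=0$, where

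$$\Psi(V)_\nu=P(V_\nu)\big(h(\partial V)_\nu+\tau_\nu\nabla f(V_\nu)\big)+(1+\tau_n)Dg^+(V_\nu)g(V_\nu).\tag{4.2}$$

The equivalence holds because the two terms are orthogonal. Blocks carry the maximum norm over their nodes.

**Lemma 4.1** *There is $B=Cp^{C_0}$, with an absolute integer $C_0$, such that the following holds. Let $\bar U$ be the values at the nodes of step $n$ of a trajectory in $D$, and let $\tau_\nu\kappa_1\ge-1/4$ at these nodes. Put*

$$\epsilon=\max_\nu|h(\partial\bar U)_\nu-\tau_\nu X(\bar U_\nu)|,\qquad\varrho=\frac1{B(1+\tau_n)},$$

*where $\partial$ uses the given back values. If $B\epsilon\le\varrho/2$, then $\Psi$ has exactly one zero $V^*$ in the ball $|V-\bar U|\le\varrho$, and $|V^*-\bar U|\le B\epsilon$. The Newton iterate $V^+$ of any $V$ in this ball satisfies*

$$|V^+-V^*|\le|V-V^*|^2/(8\varrho).$$

Proof: For $u\in M$ we have

$$P(u+v)\big(X(u)+\nabla f(u+v)\big)=P(u+v)\big(X(u)-X(u+v)\big)=PHv+O(|v|^2).\tag{4.3}$$

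Thus $|\Psi(\bar U)|\le\epsilon$ and $D\Psi(\bar U)=\mathcal J+O(\epsilon)$, with

$$(\mathcal Jv)_\nu=P\big((\Delta_0v)_\nu+\tau_\nu Hv_\nu\big)+(1+\tau_n)(I-P)v_\nu.$$

In the equation $\mathcal Jv=r$, the normal part of $v$ is $(I-P)r/(1+\tau_n)$. Move its contribution to the right-hand side, multiply by $d_\nu Pv_\nu$, and sum over the nodes. By (B2) and the curvature assumption, the left-hand side is at least $\frac14\sum d_\nu|Pv_\nu|^2$.

With (B3) this gives $|\mathcal J^{-1}|\le B_1$, where $B_1$ is polynomial in $p$. After enlarging $B_1$, we also have $|D^2\Psi|\le B_1(1+\tau_n)$ near $\bar U$.

Take for $B$ a large multiple of $B_1^2$. Then $V\mapsto V-\mathcal J^{-1}\Psi(V)$ maps the ball into itself with Lipschitz constant $1/2$, and $|D\Psi^{-1}|\le2B_1$ on the ball. All assertions follow. ∎

For the rest of this section the method is fixed. Put $\|e\|_\gamma=\sup_\nu s_\nu^\gamma|e_\nu|$. Given $S$, let $n_0$ be the first step whose back nodes all lie in $[S,\infty)$. We call these back nodes the *initial nodes*. Along $u_y$ define

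$$L_ye=P(\partial e+wHe)+w(I-P)e\qquad(n\ge n_0).$$

The proof of the next lemma uses frozen coefficients and generating functions; compare Lubich [13].

**Lemma 4.2** *Let $y\in\mathcal U_0$, and let $\gamma>0$ differ from all $\mu_i=q\lim t\kappa_i\in[0,\infty]$. Then there are integers $S,m$ such that, for $h\le1/m$ and $\|r\|_{\gamma+1}<\infty$, the equation $L_ye=r$ has a solution with*

$$\|e\|_\gamma\le m\|r\|_{\gamma+1}.$$

*At the initial nodes, the values of this solution are tangent to $M$ and differ from each other by at most $mh\|r\|_{\gamma+1}$.*

Proof: In this proof $o(1)$ refers to $S\to\infty$, uniformly in $h\le1$. Put $e=e^\perp+Ea$, where $e^\perp=(I-P)r/w$ for $n\ge n_0$ and $e^\perp=0$ at the initial nodes. For neighbouring nodes,

$$E_\nu^Te^\perp_{\nu'}=(E_\nu-E_{\nu'})^Te^\perp_{\nu'}=O(h)|e^\perp_{\nu'}|.$$

Since $dE/ds=o(1/s)$, the tangential equation becomes

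$$\partial a+wKa+\mathcal Ra=\rho,\qquad\|\rho\|_{\gamma+1}\le C\|r\|_{\gamma+1},\quad\|\mathcal Ra\|_{\gamma+1}\le o(1)\|a\|_\gamma.$$

By a Neumann series it suffices to treat each scalar coefficient $\beta=w\kappa_i$ approximately. We construct a linear map $\rho\mapsto a$, with $a$ constant on the initial nodes, such that

$$\|a\|_\gamma\le C\|\rho\|_{\gamma+1},\qquad\|\partial a+\beta a-\rho\|_{\gamma+1}\le o(1)\|\rho\|_{\gamma+1}.\tag{4.4}$$

Here $C$ is independent of $S$ and $h$. Note that $s\beta(s)\to\mu=\mu_i$.

*The case $\mu<\infty$.* Solve

$$x_n-x_{n-1}+h\mu x_n/s_n=hb^T\rho_n,\qquad n\ge n_0,$$

forwards from $x_{n_0-1}=0$ if $\mu>\gamma$, and by summation from infinity if $\mu<\gamma$. Inserting $s_n^{-\gamma}$ on the left gives $h(\mu-\gamma+o(1))s_n^{-\gamma-1}$. Comparison therefore yields $|x_n|\le Cs_n^{-\gamma}\|\rho\|_{\gamma+1}$. Put

$$\psi_n=\rho_n-(\mu x_n/s_n)\mathbb 1,\qquad a_n=x_n\mathbb 1+h\sum_{j=n_0}^nR_{n-j}\psi_j,$$

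and let $a=x_{n_0-1}$ at the initial nodes. By (B4) we have $\partial a=\psi$. The residual is $\beta a-(\mu x_n/s_n)\mathbb 1$, and (4.4) follows.

*The case $\mu=\infty$.* Write $\beta_j=\beta(s_j)$. Put $a=0$ at the initial nodes and

$$a_n=h\sum_{j=n_0}^nG_{n-j}(h\beta_j)\rho_j.$$

The residual at a node $\nu$ of step $n$ is the corresponding component of

$$\sum_jh(\beta(s_\nu)-\beta_j)G_{n-j}(h\beta_j)\rho_j.$$

Let $\omega_j=\min(\beta_j,1/h)$, so that $s_j\omega_j\to\infty$ uniformly in $h$. By (4.1),

$$h\beta_j|G_{n-j}(h\beta_j)|\le Ck_{nj},\qquad k_{nj}=h\omega_je^{-c\omega_j(s_n-s_j)}.$$

By Lemma 3.1(b), $s\beta'/\beta$ is bounded. Hence

$$|\beta(s_\nu)/\beta_j-1|\le C(s_n/s_j)^C\,\frac{s_n-s_j+h}{s_j}.$$

Since $1/\beta_j\le s_j$, both parts of (4.4) follow from the estimates

$$\sum_jk_{nj}\Big(\frac{s_n}{s_j}\Big)^d=O(1),\qquad\sum_jk_{nj}\Big(\frac{s_n}{s_j}\Big)^d\,\frac{s_n-s_j+h}{s_j}=o(1)$$

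for fixed $d$. For $s_j\ge s_n/2$ we have $\omega_j\asymp\omega_n$, and these parts of the sums are $O(1)$ and $O(1/(s_n\omega_n))$. For $s_j<s_n/2$ the exponential is at most $C_J(s_j\omega_j)^{-J}(s_j/s_n)^J$ for every $J$. So these parts of both sums are $o(1)$. ∎

**Proof of Theorem 2.1:** *The set $\mathcal U$.* By assumption, the interval $(q,p+q\alpha)$ is nonempty. For rational $\gamma$ in this interval and integers $S,m$, let $F(\gamma,S,m)$ consist of all $y\in\mathcal U_0$ such that:

1. $|u_y^{(j)}(s)|\le ms^{-j-q\alpha}$ for $1\le j\le p+1$, and $w\kappa_1\ge-m$, for all $s\ge1$.
2. The conclusion of Lemma 4.2 holds with these constants on every finite range of steps $n_0\le n\le n_1$.

These sets are closed in $\mathcal U_0$, because for fixed $h$ and $n_1$ condition 2 concerns bounded solutions of finite linear systems. By (3.1) and Lemmata 3.2 and 4.2 they cover $\mathcal U_0$. By Baire's theorem, the union $\mathcal U$ of their interiors is open and dense.

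Let $u_0$ be interior to $F(\gamma,S,m)$. On $[1,S+1]$, the standard convergence theory [7, VII.3 and VII.4] provides a solution of (2.2) with errors $O(h^p)$ at all nodes. We continue it up to an arbitrary step $n_1$.

*The equations.* For $n\ge n_0$ the scheme is equivalent to $\mathcal F(V)=0$, where

$$\mathcal F(V)=P(V)\big(\partial V+w\nabla f(V)\big)+wDg^+(V)g(V).$$

By (4.3),

$$|\mathcal F(u_y+v)-L_yv|\le C\big(|\partial u_y-u_y'|+|v||\partial v|+w|v|^2\big).$$

Use (B1), condition 1 and $q<\gamma<p+q\alpha$. For $y$ near $u_0$ and small $v$ we obtain

$$\|\mathcal F(u_y+v)-L_yv\|_{\gamma+1}\le C\big(h^p+h^{-1}\|v\|_\gamma^2\big).\tag{4.5}$$

*A fixed point problem.* We determine the reference trajectory $u_y$ together with the error. Let $s_*$ be the last initial node, let $P_*=P(u_{u_0}(s_*))$, and let $\pi$ be the nearest point projection onto $M$. With a constant $C_1$ to be chosen, consider the compact convex set

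$$\mathcal B=\{e:\ \|e\|_\gamma\le C_1h^p,\ \ |e_\nu-P_*e_*|\le h^p\text{ at the initial nodes}\}.$$

For $e\in\mathcal B$ define $y=y(e)$ by

$$u_y(s_*)=\pi\big(u_{u_0}(s_*)-e_*\big).$$

Then $|y-u_0|=O(C_1h^p)$, so $y\in F(\gamma,S,m)$ for small $h$. At the initial nodes,

$$u_{u_0}-u_y=P_*e_*+O(C_1h^{p+1}+C_1^2h^{2p}).$$

Hence the mismatch $\eta=U-u_y-e$ at these nodes is $O(h^p)$. The constant is independent of $C_1$ once $h$ is small.

Extend $\eta$ by solving $\partial\eta=0$ for $n\ge n_0$. By (B4) it remains $O(h^p)$. Multiply it by a fixed Lipschitz function that equals $1$ on $[S,S+1]$ and vanishes beyond $S+2$. The resulting sequence $e^0$ has bounded support and satisfies $|e^0|+|\partial e^0|\le Ch^p$.

Put $r(e)=L_ye-\mathcal F(u_y+e+e^0)$. By (4.5),

$$\|r(e)\|_{\gamma+1}\le C_2h^p+C(1+C_1)^2h^{2p-1},$$

where $C_2$ is independent of $C_1$ and $n_1$. Choose $C_1=2mC_2$. Since $p\ge2$, the right-hand side is at most $2C_2h^p$ for small $h$.

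Condition 2 now gives a solution of $L_y\tilde e=r(e)$ with $\|\tilde e\|_\gamma\le C_1h^p$. Its initial values differ by $O(h^{p+1})$, and tangency gives $(I-P_*)\tilde e_*=O(h^{2p})$. Thus $\tilde e\in\mathcal B$.

The map $e\mapsto\{\tilde e\in\mathcal B:\ L_{y(e)}\tilde e=r(e)\}$ therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $e$. Then $u_y+e+e^0$ solves (2.2) and takes the prescribed values at the initial nodes.

*Conclusion.* Let $n_1\to\infty$ and take a diagonal subsequence. We obtain a solution for all $n$ and a point $y_h$ with

$$|y_h-u_0|\le Ch^p,\qquad|U_\nu-u_{y_h}(s_\nu)|\le Ch^ps_\nu^{-\gamma}.\tag{4.6}$$

Together with Lemma 3.2 this proves (2.3), and $U_\nu\to\phi_\infty(y_h)$.

By (4.6) and condition 1, the predictor is within $Ch^ps_n^{-\gamma}$ of $u_{y_h}$. In the first Radau step it is within $Ch$. Since $\gamma>q$, these distances are small compared with $1/(1+\tau_n)$, and so is the defect $\epsilon$ of Lemma 4.1. Moreover $\tau_\nu\kappa_1\ge-mh$. Lemma 4.1, applied along $u_{y_h}$, gives uniqueness and the convergence of Newton's method. ∎

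## 5 The variable order case

**Proof of Theorem 2.3:** Let $u_0$ satisfy the conclusion of Lemma 3.3, and apply Lemma 3.4 with $\delta=1/q$. In the variable $s$, the discs of that lemma contain discs of a fixed radius. Cauchy's estimate therefore gives

$$|u_{u_0}^{(j)}(s)|\le C^jj!\qquad(s\ge1,\ j\ge1).\tag{5.1}$$

Also $\kappa_1\ge-Cs^{1-q}$, so $\tau_\nu\kappa_1\ge-Ch\ge-1/4$ for large $m$. Thus Lemma 4.1 is available in all $m^2$ steps, with $1/\varrho\le Cp^{C_0}m^q$. By (B1) and (5.1), the defect of the exact values is at most $\epsilon_0=(C/m)^p$.

In the first step, increase the step length from $0$ to $h$ in $p^{C_0+1}$ equal portions. For each length perform $p$ Newton iterations, starting from the preceding result and initially from $u_0$. The exact stage values change by $O(p^{-C_0-1})$ between portions, while $1/\varrho\le Cp^{C_0}$ in this step. So Lemma 4.1 applies each time, and the final error is at most $(B+1)\epsilon_0$.

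Let $\epsilon_n$ be the error of block $n$. We claim that

$$\epsilon_n\le B_2^n\epsilon_0,\qquad n\le m^2,$$

for a suitable polynomial $B_2$ in $p$. Since $p=m^3$, the right-hand side is at most $2^p\epsilon_0$ for large $m$.

Suppose the claim holds for $n-1$. By (B3) and Lemma 4.1, the exact solution of step $n$ has error at most $B(\epsilon_0+|\Delta_1|\epsilon_{n-1})$.

The Lagrange polynomials are bounded by $p$ on $[0,1]$, hence by $6^pp$ on $[1,2]$, by the extremal property of Chebyshev polynomials. Together with (5.1), this shows that the predictor has error at most $C_3^p\epsilon_0$. The remainder after one Newton iteration is therefore at most

$$(2C_3^p\epsilon_0)^2/(8\varrho)\le\epsilon_0$$

for large $m$. This proves the claim and the error bound at the nodes.

Interpolation preserves this bound, with a different $C$. The last node corresponds to $t=(m+1)^q-1$, so (2.1) gives the error $Cm^{-q\alpha}$ for all later times.

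There are at most $m^2+p^{C_0+2}$ Newton iterations, and each takes work $O(p^3)$. So the work is at most $Cm^{C_*}$, with $C_*$ absolute. For the last assertion choose $q\ge C_*/(\alpha\delta)$ and $m\asymp\varepsilon^{-1/(q\alpha)}$. ∎

## 6 Sharpness of the exponent

In the following example the trajectories approach a circle at distance about $1/t$. If $q>p$, the truncation error carries the iterates across the circle.

**Proof of Theorem 2.2:** Choose an even $k$ so large that $\beta=q/k$ satisfies $2\beta<q-p$. Use polar coordinates $(r,\theta)$ in the right half-plane, and put

$$\sigma=(-1)^{p+1},\qquad z=\sigma(r-1),\qquad f=\frac{\theta^{k+2}}{k+2}+\frac{z^3}3.$$

The flow is $\dot\theta=-\theta^{k+1}/r^2$, $\dot z=-z^2$. For small $c$, the set $D=\{0<\theta<c,\ 0<z<c\}$ satisfies (A2). It suffices to show that, for $u_0\in D$ and small $h$, no BDF-sequence satisfies $|\theta_n|,|z_n|\le2c$ for all $n$.

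Suppose that one does. The angular and radial components of (2.2) are

$$\sum_j\Delta_jr_{n-j}\sin(\theta_{n-j}-\theta_n)=-\tau_n\theta_n^{k+1}/r_n,\tag{6.1}$$

$$\sum_j\Delta_jz_{n-j}=-\tau_nz_n^2+\sigma\omega_n,\qquad\omega_n=\sum_j\Delta_jr_{n-j}\big(1-\cos(\theta_{n-j}-\theta_n)\big).\tag{6.2}$$

Write $\Delta(\zeta)=(1-\zeta)\sum_{i<p}\tilde\Delta_i\zeta^i$. The second factor has no zeros in $|\zeta|\le1$.

*The angle.* Put

$$y_n=\frac{\theta_n^{-k}}k,\qquad x_n=\frac{y_n-y_{n-1}}{s_n^q-s_{n-1}^q}-1.$$

We show by induction that $\theta_n>0$ and $|x_n|\le1/2$. For the starting values we have $x_j=O(c)+o(1)$ as $h\to0$.

Assume the assertion before step $n$. Then $y_j\ge s_j^q/2$ for $j<n$. Hence $\tau_n\theta_{n-1}^k=O(h/s_n)$, and the last $p-1$ increments of $\theta$ are $O(\tau_n\theta_{n-1}^{k+1})$. The left-hand side of (6.1) has the form

$$\sum_i(\tilde\Delta_i+O(c))(\theta_{n-i}-\theta_{n-i-1}).$$

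Since $\tilde\Delta_0>0$ and $\theta^{k+1}$ is increasing, the new increment obeys the same bound. Thus $\theta_n=\theta_{n-1}(1+O(h/s_n))>0$ and $x_n=O(1)$.

Now put $\Theta(s)=\big(k(y_n+s^q-s_n^q)\big)^{-1/k}$ and $b_n=\tau_n\theta_n^{k+1}=-h\Theta'(s_n)$. On $[s_{n-p},s_n]$ we have $h\Theta^{(i)}=O(b_ns_n^{1-i})$ for $1\le i\le p+1$. Moreover,

$$\theta_{n-j}-\Theta(s_{n-j})=b_n\sum_{i<j}(1+O(h))x_{n-i}.\tag{6.3}$$

By (B1),

$$\sum_j\Delta_j\sin(\Theta(s_{n-j})-\theta_n)=-b_n+O\big(b_n(h/s_n)^p\big).$$

Subtracting this from (6.1) and dividing by $b_n$ gives

$$\sum_i(\tilde\Delta_i+O(h))x_{n-i}=O\Big(\max_{j\le p}|z_{n-j}|+(h/s_n)^p\Big).\tag{6.4}$$

The constants depend only on $p,q,k$. For small $h$ the homogeneous recursion is a contraction in a suitable norm. So $|x_n|\le1/2$ for small $c$ and $h$, which closes the induction.

*The drift.* Fix such an $h$ and let $n\to\infty$. Then $\theta_n\asymp n^{-\beta}$, $b_n\asymp n^{-1-\beta}$ and $\tau_n\asymp n^{q-1}$.

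Suppose $z_n=O(n^{-a})$ with $0\le a\le p$, which is true for $a=0$. Then (6.4) gives $x_n=O(n^{-a})$. The function $\chi=1-\cos(\Theta-\theta_n)$ satisfies $\chi'(s_n)=0$. By (6.3) and the interpolation error formula,

$$\omega_n=-\frac{h^{p+1}}{p+1}\chi^{(p+1)}(\xi_n)+O(n^{-2-2\beta-a})\tag{6.5}$$

for some $\xi_n\in[s_{n-p},s_n]$. Here

$$\chi^{(p+1)}=\frac12\sum_{i=1}^p\binom{p+1}i\Theta^{(i)}\Theta^{(p+1-i)}+o(n^{-p-1-2\beta})=O(n^{-p-1-2\beta}).$$

In particular $\omega_n=O(n^{-a})$, and (6.2) yields $z_n=O(n^{-(a+q-1)/2})$. Since $q>p$, finitely many repetitions lead to an exponent $a\in(p-1,p]$.

For this $a$ the remainder in (6.5) is $o(n^{-p-1-2\beta})$. Also $x_n\to0$, so $y_n\sim s_n^q$. Hence $\Theta^{(i)}$ is asymptotic to the $i$th derivative of $k^{-1/k}s^{-\beta}$, which has the sign $(-1)^i$. All products in the sum above therefore have the sign $\sigma$. For large $n$ we conclude that

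$$\sigma\omega_n\le-c_1n^{-p-1-2\beta},\qquad c_1>0.$$

*The contradiction.* Put $Z_n=\sum_i\tilde\Delta_iz_{n-i}$. Then $Z_n\to0$, and (6.2) gives

$$Z_{n-1}-Z_n\ge\tau_nz_n^2+c_1n^{-p-1-2\beta}.$$

Summation to infinity yields $Z_n\ge c_2n^{-p-2\beta}$. Summation over $p$ steps, together with $Z_n^2\le C\sum_{i<p}z_{n-i}^2$, yields

$$Z_{n-p}\ge Z_n+c_3n^{q-1}Z_n^2\ge Z_n\big(1+c_4n^{q-p-2\beta-1}\big).$$

Since $q-p-2\beta>0$, the sequence $Z_n$ decays faster than every power of $n$. This contradicts its lower bound. ∎
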